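# Inventory Control and Pricing with a Fixed Ordering Cost: When Is a Finite Horizon Long Enough for an $(s,S,p)$ Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the periodic review pricing and inventory model of Chen and Simchi-Levi with stationary data, nonnegative demand, backlogging and a fixed ordering cost. Over an infinite horizon an $(s,S,p)$ policy is optimal. Over a finite horizon the optimal policy may also order on an exceptional set above the reorder point. We ask whether this set is only an end-of-horizon effect. With discounting, it is empty at all sufficiently long horizons for all but at most one value of the fixed cost, and for every value if demand is almost surely positive. Without discounting, it is empty at all sufficiently long horizons if demand is almost surely positive and the holding and shortage cost has a unique minimizer, although the reorder points may oscillate forever. For every discount factor, including one, we construct an instance in which demand can be zero and the set is nonempty at every horizon of two or more periods. Finally, if the discount factor is $\gamma<1$, terminal stock is valued at cost and demand is at least $\eta>0$, then $\log(1/\eta)/\log(1/\gamma)+O(1)$ periods suffice. The leading coefficient is best possible.

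## 1 Introduction

A firm that adjusts prices as its stock runs down usually wants a simple replenishment rule: order when inventory falls to a reorder point, and otherwise wait. It also plans over a finite horizon, since products are eventually withdrawn. With a fixed price these two practices are compatible. Scarf [7] proved that an $(s,S)$ policy is optimal at every finite horizon, and Iglehart [6] extended the result to the infinite horizon.

With pricing, the two horizons behave differently. Chen and Simchi-Levi [1] showed that an $(s,S,p)$ policy is optimal over a finite horizon when demand is additive, but not in general. Using symmetric $k$-convexity, they proved that an optimal policy orders below a level $s_t$ and on an exceptional set $A_t\subseteq[s_t,(s_t+S_t)/2]$. Thus the firm may wait at one inventory level and order at a higher one. In a companion paper [2] they proved that no such set is needed in the stationary infinite horizon problem.

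Huh and Janakiraman [5] gave another approach to the infinite horizon result. They also treated stationary finite horizon problems under a stronger condition, which covers additive demand. Song, Ray and Boyaci [10] analyzed multiplicative demand with lost sales, and Sun [11] studied the performance of $(s,S,p)$ policies relative to $(s,S,A,p)$ policies. To our knowledge, the following question has not been addressed.

*With stationary data, does the exceptional set disappear after finitely many periods, or only in the limit?*

Turnpike theorems are known for finite discounted Markov decision problems (Shapiro [9]) and for the fixed price inventory model with discrete demand (Hordijk and Tijms [4]). They rely on a gap between optimal and suboptimal actions. Here there is no gap, because ordering and waiting are tied at the limiting reorder point. Without discounting, the finite horizon policies need not even converge.

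We answer the question as follows, under the concavity assumptions of [2] and with nonnegative demand.

- With discounting, the set is eventually empty for all but at most one value of the fixed cost. There is no exception if demand is almost surely positive (Theorem 5.1).
- Without discounting, it is eventually empty if demand is almost surely positive and the holding and shortage cost has a unique minimizer (Theorem 6.1).
- If demand can be zero, the set can be nonempty at every horizon $t\ge2$, with or without discounting (Theorem 5.3).
- With discounting, terminal stock valued at cost and demand bounded away from zero, we give an explicit sufficient horizon. Its leading term is sharp (Theorems 5.2 and 5.3).

In the positive cases, therefore, an $(s,S,p)$ policy with time dependent parameters is exactly optimal in all but a bounded number of final periods.

The proofs use neither $k$-convexity nor its symmetric version. In the undiscounted case, the reorder points asymptotically repeat every $n$ periods, where $n$ divides the length of every cycle of an average optimal policy. An inventory path starting at the reorder point is then almost certain to end within $n$ periods, whereas a full cycle lasts at least $n$ periods. Averaging these two paths shows that waiting is optimal between their starting points.

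Section 2 describes the model. Sections 3 and 4 establish properties of the dynamic program and the bounds we need. Sections 5 and 6 treat the discounted and undiscounted cases, and Section 7 concludes.

## 2 The Model

We use the model of [2] after the change of variables that removes the variable ordering cost $c\ge0$. In each period the firm first decides whether to order, at a fixed cost $k>0$. It then sets a price or, equivalently, an expected demand $d\in[\underline d,\bar d]$. Demand is $D(d)=\alpha d+\beta$, and shortages are backlogged. The discount factor is $\gamma\in(0,1]$.

Let $R(d)$ be expected revenue net of $cd$. Let $h(x)$ be the holding and shortage cost plus $(1-\gamma)cx$. Define

$$H(x,d)=R(d)-E\,h(x-D(d)),\qquad Q(x)=\max_d H(x,d).$$

With $t$ periods remaining, the dynamic program is

$$g_t(x)=\max_d\{H(x,d)+\gamma E\,\phi_{t-1}(x-D(d))\},\qquad \phi_t(x)=\max\Big\{g_t(x),\ \sup_{y\ge x}g_t(y)-k\Big\},\tag{1}$$

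with $\phi_0(x)=-\theta x$ and $\theta\in\{0,c\}$. The choice $\theta=c$ gives the recursion of [2]. The choice $\theta=0$ values terminal stock and backlog at cost, as in Veinott [12].

Assumptions 1 and 2 hold throughout.

**Assumption 1** *The pairs $(\alpha,\beta)$ are independent and identically distributed across periods, with $\alpha\ge0$, $E\alpha=1$ and $E\beta=0$. Demand at the highest price, $\xi:=D(\underline d)$, is nonnegative.*

**Assumption 2** *$R$ is continuous and concave, $h$ is convex, and $H$ is finite. Both $Q(x)$ and $g_1(x)$ tend to $-\infty$ as $|x|\to\infty$.*

Consequently $H$ is continuous and jointly concave. It is Lipschitz in $x$ on bounded sets, uniformly in $d$. Fix a maximizer $(x^*,d^*)$ of $H$ and put $Q^*=Q(x^*)$. We write $D_i$ and $\xi_i$ for the independent copies of $D$ and $\xi$ in successive periods.

Our positive result for $\gamma=1$ needs one more assumption.

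**Assumption 3** *$\xi>0$ almost surely, and $h$ has a unique minimizer $y^*$.*

**Definition 2.1** *The horizon $t$ is **regular** if there are $s_t<S_t$ such that, with $t$ periods remaining, it is optimal to order up to $S_t$ at every $x\le s_t$ and not to order at every $x>s_t$. Otherwise $t$ is **exceptional**.*

Thus $t$ is regular when the set $A_t$ can be taken to be empty.

## 3 Preliminaries

By induction, $g_t$ is continuous and tends to $-\infty$ at both ends, and $\phi_t$ is continuous and constant far to the left, for all $t\ge1$. Define

$$m_t=\max g_t-k,\qquad G_t=g_t-m_t,\qquad u_t=\phi_t-m_t,\qquad c_t=m_t-\gamma m_{t-1}.$$

Then $\max G_t=k$, and for $t\ge2$,

$$G_t(x)=\max_d\{H(x,d)-c_t+\gamma E\,u_{t-1}(x-D(d))\}.\tag{2}$$

If $\theta=0$, we put $m_0=0$ and $u_0=0$, so that (2) also holds for $t=1$. Since $u_t(x)=\max\{G_t(x),\sup_{y\ge x}G_t(y)-k\}$, we have

$$G_t\le u_t\le k,\qquad u_t(x)\ge u_t(x')-k\quad\text{for }x\le x'.\tag{3}$$

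We say that a function has *slope at least* $\mu$ on an interval if all its difference quotients there are at least $\mu$. If $G_t$ has slope at least $-\mu\le0$ on an interval, then so does $\sup_{y\ge x}G_t(y)$, and hence so does $u_t$. Similarly, $u_t$ inherits any Lipschitz constant that $G_t$ has on an interval.

**Lemma 1** *There is an interval $J=[\underline x,\bar x]$ containing $x^*$ with the following properties.*

*(a) The numbers $c_t$ are bounded, and $c_t\le Q^*-(1-\gamma)k$ for $t\ge2$. For $t\ge1$, $G_t<0$ outside the interior of $J$, and $u_t=0$ on $(-\infty,\underline x]$.*

*(b) If $\gamma<1$ or $P(\xi>0)>0$, the functions $u_t$ have a common Lipschitz constant $L$ on $X:=(-\infty,\bar x]$.*

**Proof.** (a) By Assumption 2, $h(x)+\gamma\theta x$ has a minimizer $y_0$. Both this function and $h$ are nonincreasing on $(-\infty,y_0]$. Since demand is nonnegative, induction shows that $G_t$ is nondecreasing and $u_t=G_t^+$ on $(-\infty,y_0]$.

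Hence (2) gives $k\ge G_t(y_0)\ge Q(y_0)-c_t$. It also gives $k=\max G_t\le Q^*-c_t+\gamma k$. These inequalities bound $c_t$ and imply $G_t\le Q-Q(y_0)+2k$ for $t\ge2$. Choose $J$ so that this last function and $G_1$ are negative outside its interior.

(b) Let $\Lambda$ be a Lipschitz constant on $J$ for $g_1$ and for all the functions $H(\cdot,d)$. Put

$$N(x)=\sum_{j\ge0}\gamma^jP(x-\xi_1-\dots-\xi_j>\underline x).$$

This function is finite and nondecreasing, and $N(x)=1+\gamma EN(x-\xi)$ for $x>\underline x$. We claim that $u_t$ is $\Lambda N(x)$-Lipschitz on $(-\infty,x]$ for every $x\le\bar x$. This is true for $t=1$. If it is true for $t-1$, then (2) and $D(d)\ge\xi$ show that $G_t$ has Lipschitz constant $\Lambda+\gamma\Lambda EN(x-\xi)=\Lambda N(x)$ on $[\underline x,x]$. The claim follows because $u_t$ vanishes below $\underline x$. ∎

Let $\nu_t=\sup_{x\le x^*}(-u_t(x))^+$, which is finite. Call $t$ **settled** if $\nu_t=0$. When $\theta=0$, the horizon $t=0$ is settled. If (2) holds and $S_t$ maximizes $G_t$, then

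$$u_t\ge0\ \text{ on }(-\infty,S_t],\qquad G_t\ge Q-c_t-\gamma\nu_{t-1}\ \text{ on }(-\infty,x^*],\qquad Q(S_t)-c_t\ge(1-\gamma)k.\tag{4}$$

Since $Q$ is nondecreasing on $(-\infty,x^*]$, it follows that

$$\nu_t\le\big(\gamma\nu_{t-1}-(1-\gamma)k\big)^+.\tag{5}$$

The interpolation used in part (b) of the next lemma is due to Huh and Janakiraman [5].

**Lemma 2** *Suppose that $t-1$ is settled.*

*(a) The horizon $t$ is settled. On $(-\infty,x^*]$ we have $u_t=G_t^+$ and $G_t\ge Q-c_t$.*

*(b) It is optimal not to order at any $x\ge x^*$.*

*(c) If for some $s_t\le x^*$ we have $G_t\le0$ on $(-\infty,s_t]$ and $G_t\ge0$ on $[s_t,x^*]$, then $t$ is regular.*

**Proof.** Part (a) follows from (4), (5) and $u_t\le G_t^+$.

For (b), let $x^*\le x<x'$ and let $d'$ attain the maximum in (2) at $x'$. Choose $d$ so that $(x,d)$ lies on the segment joining $(x^*,d^*)$ to $(x',d')$. By concavity, $H(x,d)\ge H(x',d')$. Moreover, $x-D(d)$ is a convex combination of $x^*-D(d^*)$ and $x'-D(d')$. It is therefore at most $x^*$ or at most $x'-D(d')$. In either case, (3) and $\nu_{t-1}=0$ give

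$$u_{t-1}(x-D(d))\ge u_{t-1}(x'-D(d'))-k.$$

Hence $G_t(x)\ge G_t(x')-k$.

For (c), any maximizer $S_t$ of $G_t$ exceeds $s_t$. Ordering up to $S_t$ yields $0=u_t(x)$ for $x\le s_t$. Not ordering is optimal for $x>s_t$ by (a) and (b). ∎

For a bounded continuous function $f$ on $X$, let $g_f(x)=\max_d\{H(x,d)+\gamma Ef(x-D(d))\}$ and define

$$Tf(x)=\begin{cases}\max\{g_f(x),\ \max_Jg_f-k\},&x\le x^*,\\ g_f(x),&x^*<x\le\bar x.\end{cases}$$

Lemma 2 shows that $\phi_t=T\phi_{t-1}$ on $X$ once $t-1$ is settled. The operator $T$ is monotone, and $T(f+r)=Tf+\gamma r$ for every constant $r$.

## 4 Bounds

Our first bound supplies the strict inequalities that are lost when $\gamma=1$. The idea is that a path which ends where $u_t$ is nearly maximal has carried excess stock, and so can be improved by lowering it.

A *path* is a sequence $Y_{i+1}=Y_i-D_{i+1}(d_i)$ in which $d_i$ depends only on the noise of the first $i$ periods. Stopping times refer to this noise.

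**Lemma 3** *Let $\gamma=1$, suppose that Assumption 3 holds, and fix $n\ge1$. There are $\delta\in(0,1]$ and $\kappa>0$ such that, for all large $t$,*

$$E\Big\{k-u_{t-\sigma}(Y_\sigma)+\sum_{i<\sigma}\big[H(Y_i-\delta,d_i)-H(Y_i,d_i)\big]\Big\}\ge\kappa\tag{6}$$

*for every path and every stopping time $1\le\sigma\le n$ with $Y_i\in J$ for $i<\sigma$.*

**Proof.** Let $h'$ be the right derivative of $h$. Assumption 3 gives $Eh'(y^*-\xi)<0$. By right continuity, $b_0:=-Eh'(y^*+2\delta_0-\xi)>0$ for some $\delta_0>0$. Every $H(\cdot,d)$ then has slope at least $b_0$ on $I=(-\infty,y^*+2\delta_0]$.

Let $\mu_t$ be the least $\mu\ge0$ such that $u_t$ has slope at least $-\mu$ on $I$. By (2), $G_t$ has slope at least $b_0-\mu_{t-1}$ on $I$, so $\mu_t\le(\mu_{t-1}-b_0)^+$. Since $\mu_1<\infty$, the function $G_t$ has slope at least $b_0$ on $I$ for all large $t$. With $\kappa_0=\min\{k,b_0\delta_0\}$, we obtain

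$$u_t\le k-\kappa_0\quad\text{on }(-\infty,y^*+\delta_0]\text{ for all large }t.$$

The left side of (6) equals $EV$, where

$$V=k-u_{t-\sigma}(Y_\sigma)+\sum_{i=1}^{\sigma}[h(Y_i)-h(Y_i-\delta)].$$

Put $h_0=h'(y^*+\delta_0/2)>0$ and $Z=\sum_{i=1}^n|h'(\underline x-1-D_i(\bar d))|$. The variable $Z$ is integrable because $H$ is finite. Choose $K$ with $E[Z;Z>K]\le h_0/2$. Then choose $\delta\le\min\{1,\delta_0/2\}$ with $\delta(K+h_0)\le\kappa_0$.

If $Y_\sigma\ge y^*+\delta_0$, all earlier levels are at least as high, and $V\ge\delta h_0$. Otherwise $V\ge\kappa_0-\delta Z$. In both cases $V\ge\delta h_0-\delta Z1_{\{Z>K\}}$. Thus (6) holds with $\kappa=\delta h_0/2$. ∎

**Lemma 4** *If $\theta=0$, every horizon is settled. If $\gamma<1$, or if $\gamma=1$ and Assumption 3 holds, all large horizons are settled.*

**Proof.** The cases $\theta=0$ and $\gamma<1$ follow from (5). For $\gamma=1$, apply Lemma 3 with $n=1$, $Y_0=S_t$, and $d_0$ optimal in (2). Since $k=H(S_t,d_0)-c_t+Eu_{t-1}(Y_1)$, inequality (6) becomes $H(S_t-\delta,d_0)-c_t\ge\kappa$. Hence $Q(x)-c_t\ge\kappa$ whenever $S_t<x\le x^*$. Now (4) gives $\nu_t\le(\nu_{t-1}-\kappa)^+$ for all large $t$. ∎

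For $r<Q^*$, let $\ell(r)$ be the smaller root of $Q(x)=r$. The next lemma restates the discounted convergence result of [2] in the form we need.

**Lemma 5** *Let $\gamma<1$.*

*(a) We have $c_t\to c^\gamma<Q^*$, and $G_t\to G$ and $u_t\to u$ uniformly on $X$. Moreover, $u=Tu-c^\gamma$.*

*(b) Let $s^\gamma=\ell(c^\gamma)$. Then $G=Q-c^\gamma$ on $(-\infty,s^\gamma]$ and $G>0$ on $(s^\gamma,x^*]$. The point $s^\gamma$ is strictly decreasing in $k$.*

*(c) If $\theta=0$, then $c_t\ge Q^*-k$ for all $t\ge1$. Both $|c_t-c^\gamma|$ and $\sup_{x\le x^*}|G_t(x)-G(x)|$ are at most $\gamma^tk/(1-\gamma)$.*

**Proof.** Suppose that $t-1$ is settled. Let $I_t$ be the smallest closed interval containing the values of $\phi_t-\phi_{t-1}$ on $X$, and let $\omega_t$ be its length. The values of $g_{t+1}-g_t$ and $\phi_{t+1}-\phi_t$ on $X$ lie in $\gamma I_t$. So do $m_{t+1}-m_t$ and $\gamma(m_t-m_{t-1})$, because $m_t=\phi_t(\underline x)$. Therefore

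$$\omega_{t+1}\le\gamma\omega_t,\qquad |c_{t+1}-c_t|\le\gamma\omega_t,\qquad \sup_X|G_{t+1}-G_t|\le\gamma\omega_t.\tag{7}$$

Together with Lemmas 1, 2 and 4, this proves (a).

On $(-\infty,s^\gamma]$ we have $Q\le c^\gamma$ and $u=G^+$. Thus $\sup u\le\gamma\sup u$ on this half-line, so $u$ vanishes there and $G=Q-c^\gamma$. On $(s^\gamma,x^*]$ we have $G\ge Q-c^\gamma>0$. Raising $k$ cannot increase $g_t$, so it lowers $m_t$ by at least the amount of the raise. Hence $c^\gamma=(1-\gamma)\lim m_t$ is strictly decreasing in $k$. This proves (b).

If $\theta=0$, then $k\ge G_t(x^*)\ge Q^*-c_t$. By (4), every maximizer of $G_t$ therefore lies in $\{Q\ge Q^*-k\}$. We may thus derive (7) with $\bar x$ replaced by the right endpoint of this set. Then $\omega_1\le k$, and summing (7) proves (c). ∎

## 5 Discounted Profit Case

Let

$$x_c=\sup\{x\le x^*:H(x,\underline d)=Q(x)\},\qquad\sup\emptyset=-\infty.$$

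This is the last inventory level, up to $x^*$, at which the highest price is myopically optimal. It does not depend on $k$.

**Theorem 5.1** *Let $\gamma<1$. All sufficiently large horizons are regular if either*

*(i) $P(\xi=0,\ \alpha>0)=0$, or*

*(ii) $s^\gamma\ne x_c$.*

*With the other data fixed, (ii) holds for all but at most one value of $k$.*

**Proof.** The last statement follows from Lemma 5(b).

Write $s=s^\gamma$ and $I=[s-\delta,s+\delta]$, where $\delta\in(0,x^*-s)$ is chosen below. For large $t$, Lemma 5 gives $G_t<0$ on $(-\infty,s-\delta]$ and $G_t>0$ on $[s+\delta,x^*]$. In particular, $u_t=0$ on $(-\infty,s-\delta]$ and $0\le u_t\le2L\delta$ on $(-\infty,s+\delta]$. By Lemma 2(c), it suffices to show that $G_t$ is eventually increasing on $I$.

*Step 1: choice of targets.* We assign a target $(\hat x,\hat d)$ to each $d$ that is optimal in (2) at a point of $I$. Call $d$ *low* if (i) fails and $d<\underline d+\eta_0$, where $\eta_0>0$ is a small constant. If $d$ is not low, its target is $(x^*,d^*)$. When (i) fails there are two cases.

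- If $s>x_c$, then $H(s,\underline d)<Q(s)$. Since $0\le u_{t-1}\le2L\delta$ on $(-\infty,s+\delta]$, no low $d$ is optimal on $I$ when $\eta_0$ and $\delta$ are small.
- If $s<x_c$, there is $x_1\in(s,x^*]$ with $H(x_1,\underline d)=Q(x_1)>Q(s)$. The target of a low $d$ is $(x_1,d)$. We take $\eta_0$ so small that $H(x_1,d)-Q(s)$ is bounded away from zero for low $d$.

Fix $\eta_0$. There is then $\kappa_0>0$ such that, for all small $\delta$, every target satisfies

$$\hat x>s+\delta,\qquad H(\hat x,\hat d)\ge Q(s+\delta)+\kappa_0,\qquad L|\hat d-d|\,E[\alpha;D(d)<2\delta]\le\kappa_0/2.\tag{8}$$

For the last inequality, note that $\hat d=d$ if $d$ is low. Otherwise the expectation is at most $E[\alpha;\xi<2\delta]$ under (i), and at most $E[\alpha;\alpha\eta_0<2\delta]$ if (i) fails. In each case the bound tends to zero with $\delta$. Fix $\delta$ accordingly.

*Step 2: slopes.* Let $\mu_t\le L$ be the least $\mu\ge0$ such that $u_t$ has slope at least $-\mu$ on $(-\infty,s+\delta]$. Take $x<x'$ in $I$, and let $d$ be optimal in (2) at $x$. Put

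$$\lambda=\frac{x'-x}{\hat x-x},\qquad d'=d+\lambda(\hat d-d).$$

Concavity and (8) give $H(x',d')-H(x,d)\ge\lambda\kappa_0$. The next inventory levels are

$$Z=x-D(d),\qquad Z'=x'-D(d')=Z+(x'-x)-\lambda\alpha(\hat d-d).$$

If $D(d)\ge2\delta$, then $u_{t-1}(Z)=0\le u_{t-1}(Z')$. In every case,

$$u_{t-1}(Z')-u_{t-1}(Z)\ge-\mu_{t-1}(x'-x)-L\lambda\alpha|\hat d-d|.$$

Taking expectations and using (8), we obtain

$$G_t(x')-G_t(x)\ge(\kappa-\mu_{t-1})(x'-x),\qquad\kappa=\frac{\kappa_0}{2(x^*-s+\delta)}.$$

Hence $\mu_t\le(\mu_{t-1}-\kappa)^+$ for all large $t$. After finitely many steps $\mu_t=0$, and from then on $G_t$ is strictly increasing on $I$. ∎

When demand is bounded away from zero, the required horizon can be made explicit. Define $W=x^*-\ell(Q^*-k)$, which depends only on the single period problem.

**Theorem 5.2** *Let $\gamma<1$, $\theta=0$ and $\xi\ge\eta>0$. Every horizon*

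$$t\ \ge\ 1+\frac{\log\big(2W/((1-\gamma)^2\eta)\big)}{\log(1/\gamma)}$$

*is regular, with reorder point $s_t=\ell(c_t)$.*

**Proof.** The case $t=1$ is immediate because $G_1=Q-c_1$ is concave. Let $t\ge2$ and $\varepsilon=\gamma^{t-1}k/(1-\gamma)$. By Lemma 5, $G_{t-1}\le Q-c^\gamma+\varepsilon$ on $(-\infty,s^\gamma]$. Thus $u_{t-1}$ vanishes on $(-\infty,\ell(c^\gamma-\varepsilon)]$.

We have $Q^*-k\le c_t\le Q^*-(1-\gamma)k$. By concavity, $Q$ therefore has slope at least $(1-\gamma)k/W$ to the left of $\ell(c_t)$. Since $|c_t-c^\gamma|\le\varepsilon$,

$$\ell(c_t)-\ell(c^\gamma-\varepsilon)\le\frac{2\varepsilon W}{(1-\gamma)k}\le\eta.$$

For $x\le\ell(c_t)$, the last term of (2) consequently vanishes, and $G_t(x)=Q(x)-c_t\le0$. On $[\ell(c_t),x^*]$ we have $G_t\ge Q-c_t\ge0$. Lemma 2(c) completes the proof. ∎

We now show that the exception in Theorem 5.1 does occur, and that the coefficient of $\log(1/\eta)$ in Theorem 5.2 cannot be reduced. The construction also applies when $\gamma=1$.

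**Theorem 5.3** *Let $\gamma\in(0,1]$, $\varepsilon\in(0,1/8]$ and $\rho=\gamma(1-3\varepsilon)$.*

*(a) There is an instance satisfying Assumptions 1 and 2 in which every horizon $t\ge2$ is exceptional. It has $c=0$, linear holding and shortage costs, and a four-point noise distribution.*

*(b) Adding $\eta$ to the demand in this instance gives an instance with $\xi\ge\eta$ and $W\le2$. As $\eta\downarrow0$, all horizons $2\le t\le(1-o(1))\log(1/\eta)/\log(1/\rho)$ are exceptional in it.*

**Proof.** *The instance.* Let $k=1$ and $c=0$. Parametrize the price by $a\in[0,1]$. Demand equals $0$, $a$, $2a$ or $1$, with respective probabilities

$$\pi_0=\varepsilon^3,\qquad\pi_1=\varepsilon,\qquad\pi_2=1-2\varepsilon-\varepsilon^3,\qquad\pi_3=\varepsilon.$$

Expected demand is $d=\pi_3+(\pi_1+2\pi_2)a$. Demand in each outcome is affine and nondecreasing in $d$, so Assumption 1 holds. Put

$$b=\frac4{\gamma\varepsilon},\qquad B=\frac b\varepsilon,\qquad M=\frac{4B}\varepsilon,\qquad q=1-\gamma\pi_0,\qquad r=q+\pi_0M+(\pi_2-\pi_3)b.$$

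Let $h(z)=Mz^++bz^-$ and $R=R_0+ra$. For large $R_0$ the price $R/d$ is positive and strictly decreasing in $d$. Additive constants do not affect decisions, so we normalize $H(0,0)=0$. In the variables $(x,a)$, direct computation gives the following facts.

1. $H(x,0)=bx$ for $x\le0$, and $H(x,x)=qx$ for $0\le x\le1$.
2. For $a>x^+$, the slope of $H$ in $a$ is $q+4\varepsilon b-(1-\varepsilon^3)b<0$.
3. For $a<x$, the slope of $H$ in $a$ is at least $r+\pi_1M-2\pi_2b\ge3B$.
4. For $x\ge1$, the slope of $H$ in $x$ is at most $-\pi_1M+\pi_2b\le-3B$.

Thus $Q(x)=bx$ for $x\le0$, $Q(x)=qx$ on $[0,1]$, and $Q$ has slope at most $-3B$ beyond $1$. In particular, Assumption 2 holds.

*Solution of the recursion.* We prove by induction that, with $U_t=\gamma\varepsilon^3\rho^{t-1}$,

- $u_t$ has slope at most $B$ everywhere;
- $u_t$ is nondecreasing on $(-\infty,0]$ and vanishes on $(-\infty,-U_t/b]$;
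- $u_t(0)=U_t$ and $u_t(1)=1$.

These statements hold for $t=1$, since $G_1=Q+1-q$. Assume that they hold for $u=u_{t-1}$, and write $U=U_{t-1}$.

For $a>x^+$, the continuation term in (2) is nonincreasing in $a$. Everywhere, its slope in $a$ is at least $-2B$. By facts 2 and 3, the choice $a=x^+$ is optimal for $x\le1$. By fact 4, $G_t$ is decreasing on $[1,\infty)$. Hence

$$G_t(x)=\begin{cases}bx-c_t+\gamma(1-\varepsilon)u(x),&x\le0,\\ qx-c_t+\gamma\big[\pi_0u(x)+\pi_1U+\pi_2u(-x)+\pi_3u(x-1)\big],&0\le x\le1.\end{cases}\tag{9}$$

The first expression has slope between $b$ and $b+(1-\varepsilon)B=B$. The second has slope at most $q+(\pi_0+\pi_3)B\le B$.

The maximum of $G_t$ is attained at $1$. Indeed, on $[1/2,1]$ we have $u(-x)=0$, and each remaining term is at most its value at $1$. On $[0,1/2]$ we use in addition that $qx+\gamma\pi_2u(-x)\le q/2+U\le q$.

The equation $G_t(1)=1$ now gives $c_t=2\gamma\varepsilon U$. It follows that

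$$G_t(0)=\gamma(1-3\varepsilon)U=U_t>0.\tag{10}$$

Since $u_t=G_t^+$ on $(-\infty,1]$ and $u_t=G_t$ on $[1,\infty)$, the induction is complete.

*Every $t\ge2$ is exceptional.* Put $x_t=U/b\in(0,1/2)$. Then $u(-x_t)=u(x_t-1)=0$ and $u(x_t)\le U(1+1/\varepsilon)$. By (9),

$$G_t(x_t)\le\gamma\varepsilon U\big(\tfrac14-2+1+\varepsilon+\varepsilon^2\big)\le-\tfrac12\gamma\varepsilon U_{t-1}.\tag{11}$$

By (10), waiting is strictly optimal at $0$. By (11), ordering is strictly optimal at $x_t>0$. This proves (a).

*Proof of (b).* Add $\eta\le1$ to each demand, and keep revenue unchanged as a function of $a$. This translates $Q$, so $W=1+(1-q)/b\le2$.

Regard order quantities and prices as functions of past noise. Under any such policy, inventory after $i$ periods changes by $i\eta$. Since $h$ is $M$-Lipschitz, $g_t$ changes by at most $M\eta t^2$, and $G_t$ by at most $2M\eta t^2$. The strict preferences at $0$ and $x_t$ therefore survive whenever

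$$4M\eta t^2<\gamma\varepsilon U_{t-1}=\gamma^2\varepsilon^4\rho^{t-2}.$$

This gives the stated range of $t$. ∎

For $\gamma<1$ this instance has $s^\gamma=x_c=0$, as Theorem 5.1 requires. Letting $\varepsilon\downarrow0$, so that $\rho\uparrow\gamma$, shows that the coefficient $1/\log(1/\gamma)$ in Theorem 5.2 is best possible.

## 6 Undiscounted Profit Case

In this section $\gamma=1$ and Assumption 3 holds. We can no longer argue near a limiting reorder point, since there may be none. For example, take unit demand, $h(z)=z^++9z^-$, $k=2$, $c=0$ and zero revenue. Then $m_t=-\lceil3t/2\rceil$, and the reorder point alternates between $7/9$ and $8/9$.

We start from a solution of the average profit optimality equation. Its existence is shown in [2], and it also follows from our bounds. Hold $H$ fixed, take $\theta=0$, and let the discount factor increase to one in Lemma 5(a). The interval $J$, the constant $L$ and the bounds on $c_t$ in Lemma 1 can be chosen independently of the discount factor. The Arzelà–Ascoli theorem then yields a constant $c^1$ and a Lipschitz function $u$ on $X$ with

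$$u=Tu-c^1,\qquad u=0\text{ on }(-\infty,\underline x].$$

Put $G=g_u-c^1$. Then $\max_JG=k$, $u=G^+$ on $(-\infty,x^*]$, and $u=G$ on $(x^*,\bar x]$.

Let $S\in J$ maximize $G$. Starting from $Y_0=S$, follow the path whose control $d_i$ is the largest maximizer in the definition of $g_u(Y_i)$. The length of this replenishment cycle is

$$\tau=\min\{i\ge1:Y_i\le x^*,\ G(Y_i)\le0\}.$$

For $i<\tau$ we have $Y_i\in J$ and $u(Y_i)=G(Y_i)$. Also $u(Y_\tau)=0$, and $E\tau<\infty$ because each demand is at least $\xi_i>0$.

Let $n$ be the greatest common divisor of the support of $\tau$. In particular, $\tau\ge n$ almost surely.

Asymptotic periodicity of undiscounted value iteration is known for finite models (Schweitzer and Federgruen [8]). Here we derive it from the renewal theorem in the following form [3, Chapter XIII]. If $v_j$ is the probability of a renewal at time $j$, with $v_0=1$ and interarrival times distributed as $\tau$, then $v_j=0$ unless $n$ divides $j$, and $v_{jn}\to n/E\tau$.

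**Lemma 6** *(a) The sequence $e_t=m_t-tc^1$ converges along each residue class modulo $n$.*

*(b) $\zeta_t:=\sup_{x\le x^*}|u_t(x)-u_{t-n}(x)|\to0$.*

*(c) There are $\delta\in(0,1]$ and $\kappa>0$ such that, for all large $t$ and every stopping time $1\le\sigma\le n$,*

$$E\sum_{i<\sigma}\big[H(Y_i-\delta,d_i)-c_{t-i}\big]\ge\kappa.\tag{12}$$

**Proof.** (a) By Lemma 4, choose $t_1\ge2$ so that all $t\ge t_1-1$ are settled. On $X$, define

$$w_t=\phi_t-tc^1-u=u_t+e_t-u.$$

Since $T$ is monotone and commutes with constants, $|w_t|\le C$ for some $C$ and all $t\ge t_1-1$. In particular, $e_t=w_t(\underline x)$ is bounded.

For $i<\tau$ we have $u(Y_i)=G(Y_i)$, while $\phi_{t-i}\ge g_{t-i}$. Using $d_i$ in (1) therefore shows that $w_{t-i}(Y_i)$, stopped at $\min\{\tau,t-t_1\}$, is a bounded supermartingale. At its endpoints,

$$w_t(S)\le e_t,\qquad w_{t-\tau}(Y_\tau)\ge e_{t-\tau}\quad\text{if }\tau\le t-t_1.$$

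The first inequality uses $u_t\le k=u(S)$. The second uses $u(Y_\tau)=0$ and the fact that $t-\tau$ is settled.

Let $\bar e_t=e_t$ for $t\ge t_1$ and $\bar e_t=0$ otherwise. For $t\ge t_1+n$ and every stopping time $0\le\sigma\le n$, optional stopping gives

$$E\,w_{t-\sigma}(Y_\sigma)\ge E\,\bar e_{t-\tau}-C\,P(\tau>t-t_1).\tag{13}$$

Put $r_t=\bar e_t-E\bar e_{t-\tau}$. Taking $\sigma=0$ in (13) shows that the negative parts of $r_t$ are summable. The partial sums

$$\sum_{t\le t'}r_t=E\sum_{j<\tau}\bar e_{t'-j}$$

are bounded by $C\,E\tau$ in absolute value. Hence $\sum_t|r_t|<\infty$. Since $\bar e_t=\sum_jv_jr_{t-j}$, the renewal theorem and dominated convergence prove (a).

(b) As $c_t=c^1+e_t-e_{t-1}$, part (a) gives $c_t-c_{t-n}\to0$. For $x\le x^*$, let $\Delta_t(x)=\sup_{z\le x}|u_t(z)-u_{t-n}(z)|$. For large $t$, Lemma 2(a) and (2) give

$$\Delta_t(x)\le|c_t-c_{t-n}|+E\Delta_{t-1}(x-\xi).$$

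Moreover, $\Delta_t\le k$, and $\Delta_t=0$ on $(-\infty,\underline x]$. Iterating $j$ times yields

$$\limsup_t\zeta_t\le k\,P(\xi_1+\dots+\xi_j<x^*-\underline x).$$

The right side tends to zero as $j\to\infty$.

(c) Since $\sigma\le n\le\tau$, the optimality equation gives

$$E\sum_{i<\sigma}[H(Y_i,d_i)-c^1]=k-Eu(Y_\sigma).$$

Also $\sum_{i<\sigma}(c_{t-i}-c^1)=e_t-e_{t-\sigma}$. Therefore

$$E\sum_{i<\sigma}[H(Y_i,d_i)-c_{t-i}]=k-Eu_{t-\sigma}(Y_\sigma)+\big[Ew_{t-\sigma}(Y_\sigma)-e_t\big].$$

By (13), the last bracket is at least $-r_t-C\,P(\tau>t-t_1)$. This bound tends to zero and does not depend on $\sigma$. Combining it with Lemma 3 proves (12), with half the constant $\kappa$ of that lemma. ∎

**Theorem 6.1** *If $\gamma=1$ and Assumption 3 holds, all sufficiently large horizons are regular.*

**Proof.** Let $t$ be large, and put

$$s_t=\min\{x:G_t(x)\ge0\},\qquad\tilde x=\min\{S-\delta,x^*\}.$$

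Taking $\sigma=1$ in (12) gives $Q(S-\delta)-c_t\ge\kappa$. By Lemma 2(a), $G_t\ge\kappa$ on $[\tilde x,x^*]$. Hence $s_t<\tilde x$ and $G_t(s_t)=0$. By Lemma 2(c), it remains to show that $G_t\ge0$ on $[s_t,\tilde x]$.

*Step 1: averaging two paths.* Let $X_i$ be the path from $X_0=s_t$ whose control $d_i'$ is optimal in (2) for $G_{t-i}(X_i)$. Drive it by the same noise as $Y_i$. Let $\sigma$ be the first $i\ge1$ with $G_{t-i}(X_i)\le0$, truncated at $n$. Then

$$0=G_t(s_t)=E\Big\{\sum_{i<\sigma}[H(X_i,d_i')-c_{t-i}]+u_{t-\sigma}(X_\sigma)\Big\}.\tag{14}$$

Write $x\in[s_t,\tilde x]$ as $x=(1-\lambda)s_t+\lambda(S-\delta)$. Since demand is affine in $d$,

$$Z_i=(1-\lambda)X_i+\lambda(Y_i-\delta)$$

is a path from $x$ with controls $(1-\lambda)d_i'+\lambda d_i$. Following it without ordering until time $\sigma$ gives a lower bound on $G_t(x)$. By concavity of $H$, (12) and (14),

$$G_t(x)\ge\lambda\kappa+E\big[u_{t-\sigma}(Z_\sigma)-(1-\lambda)u_{t-\sigma}(X_\sigma)\big].\tag{15}$$

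As $Z_\sigma\le x\le x^*$, we have $u_{t-\sigma}(Z_\sigma)\ge0$. The bracket in (15) can thus be negative only on the event

$$F_t=\{\sigma=n,\ G_{t-n}(X_n)>0\}.$$

*Step 2: $F_t$ is unlikely.* Since $X_n\le s_t$, we have $u_t(X_n)=0$, and so $u_{t-n}(X_n)\le\zeta_t$. Also $\lambda\ge(x-s_t)/|J|$, where $|J|=\bar x-\underline x$. Hence (15) gives

$$G_t(x)\ge\frac{\kappa(x-s_t)}{|J|}-\zeta_t\qquad\text{for }x\in[s_t,\tilde x].$$

If $s_t>s_{t-n}$, apply this inequality at horizon $t-n$ and at the point $x=s_t$. Since $G_{t-n}(s_t)\le u_{t-n}(s_t)\le\zeta_t$, we find that

$$(s_t-s_{t-n})^+\le\frac{|J|(\zeta_t+\zeta_{t-n})}\kappa\longrightarrow0.$$

On $F_t$ we have $X_n\ge s_{t-n}$, and therefore $\xi_1\le s_t-s_{t-n}$. Since $\xi_1>0$ almost surely, $P(F_t)\to0$.

*Step 3: the loss is proportional to $\lambda$.* On $F_t$, both $X_n$ and $Y_{n-1}$ lie in $J$. By Lemma 1(b), the bracket in (15) is then at least

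$$-L|Z_n-X_n|\ge-\lambda L\big(|J|+1+D_n(\bar d)\big).$$

Consequently,

$$G_t(x)\ge\lambda\Big(\kappa-L\,E\big[|J|+1+D_n(\bar d);\,F_t\big]\Big).$$

The expectation does not depend on $x$. It tends to zero because $D_n(\bar d)$ is integrable and $P(F_t)\to0$. For all large $t$, we thus have $G_t(x)\ge\lambda\kappa/2\ge0$ throughout $[s_t,\tilde x]$. ∎

Theorem 5.3(a) with $\gamma=1$ shows that positivity of demand cannot be dropped from this theorem.

## 7 Concluding Remarks

The exceptional set of the $(s,S,A,p)$ policy is an end-of-horizon effect under broad conditions. In the discounted model with nonnegative demand, it disappears after finitely many periods for all but at most one value of the fixed cost. In the undiscounted model it does so under Assumption 3, even if the optimal policies never converge. Stationarity alone is not enough: when demand can be zero, the set may be nonempty at every horizon $t\ge2$ and vanish only in the limit.

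Two points are left open in the undiscounted case. We do not know whether uniqueness of the minimizer of $h$ is needed in Theorem 6.1. We also have no explicit horizon comparable to that of Theorem 5.2, although Theorem 5.3(b) shows that any such bound must grow as demand approaches zero.

## References

[1] Chen, X. and D. Simchi-Levi. 2004. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the finite horizon case. *Operations Research*, **52**, pp. 887–896.

[2] Chen, X. and D. Simchi-Levi. 2004. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the infinite horizon case. *Mathematics of Operations Research*, **29**, pp. 698–723.

[3] Feller, W. 1968. *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley, New York.

[4] Hordijk, A. and H. C. Tijms. 1974. Convergence results and approximations for optimal $(s,S)$ policies. *Management Science*, **20**, pp. 1432–1438.

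[5] Huh, W. T. and G. Janakiraman. 2008. $(s,S)$ optimality in joint inventory-pricing control: an alternate approach. *Operations Research*, **56**, pp. 783–790.

[6] Iglehart, D. 1963. Optimality of $(s,S)$ policies in the infinite horizon dynamic inventory problem. *Management Science*, **9**, pp. 259–267.

[7] Scarf, H. 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*. Stanford University Press, Stanford, CA.

[8] Schweitzer, P. J. and A. Federgruen. 1977. The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Mathematics of Operations Research*, **2**, pp. 360–381.

[9] Shapiro, J. F. 1968. Turnpike planning horizons for a Markovian decision model. *Management Science*, **14**, pp. 292–300.

[10] Song, Y., S. Ray and T. Boyaci. 2009. Optimal dynamic joint inventory-pricing control for multiplicative demand with fixed order costs and lost sales. *Operations Research*, **57**, pp. 245–250.

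[11] Sun, Z. The effectiveness of a simple policy for coordinating inventory control and pricing strategies. Master's thesis, Massachusetts Institute of Technology.

[12] Veinott, A. F. 1966. On the optimality of $(s,S)$ inventory policies: new conditions and a new proof. *SIAM Journal on Applied Mathematics*, **14**, pp. 1067–1083.
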